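\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\iu}{\hat\imath}
\newcommand{\mi}[1]{\mathbf{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newenvironment{prova}{\noindent{\bf Proof. }}{\hfill$\bullet$\medskip}

\begin{document}

\title{Sharp outlier bounds for normal perturbations of Hermitian matrices and the spectrum of an approximated nonlocal Helmholtz equation with unbounded complex wave number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the eigenvalues of $P^{-1}(X+D)$, where $X$ is Hermitian with $\|X\|\le1$ and $D$ is normal, of rank at most $k$ and of arbitrary norm. For $P=I$, the largest possible number of eigenvalues outside the Bernstein ellipse of parameter $\rho>1$ is $(1+o(1))\,k\log k/(2\log\rho)$ as $k\to\infty$. For $I\le P\le\gamma I$, with any fixed $\gamma>1$, it is of exact order $k^2$. This yields the sharp thresholds $N/\log N$ and $\sqrt N$ for the number of large eigenvalues that a normal zero-distributed perturbation of size $N$ may have without altering the spectral distribution.

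We then consider finite difference approximations of the fractional Helmholtz equation with an a.e.\ continuous, unbounded, complex wave number $\mu$. The eigenvalues follow the Toeplitz symbol if $\mu$ omits a sector, or if it satisfies a logarithmic tail condition. For invertible $\tau$ preconditioners with polynomially small shift, they cluster at $1$ whenever the scheme is polynomially stable. Without some further assumption the clustering is false: for a suitable $\mu$, discontinuous on a dense null set, and the preconditioner shifted by the mean of $\mu$, every probability measure on $\mathbb C$ is a subsequential limit distribution.
\end{abstract}

\section{Introduction}

The starting point of this work is the nonlocal Helmholtz problem
\begin{equation}\label{pde}
\begin{cases}
(-\Delta)^{\alpha/2}u(x)+\mu(x)u(x)=v(x), & x\in\Omega=(0,1)^2,\quad \alpha\in(1,2),\\
u(x)=0, & x\in\mathbb R^2\setminus\Omega,
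\end{cases}
\end{equation}
where the wave number $\mu$ is complex-valued and possibly unbounded, and
\[
(-\Delta)^{\alpha/2}u(x)=c_\alpha\,{\rm P.V.}\int_{\mathbb R^2}\frac{u(x)-u(y)}{|x-y|^{2+\alpha}}\,{\rm d}y,
\qquad c_\alpha=\frac{2^\alpha\Gamma(1+\alpha/2)}{\pi|\Gamma(-\alpha/2)|}.
\]

The centered differences of Hao, Zhang, and Du \cite{HZD} turn \eqref{pde} into a linear system whose matrix is a real symmetric two-level Toeplitz matrix plus a complex diagonal one. For this system, $\tau$ preconditioners were proposed by Li, Chen, H.W. Sun, and T. Sun \cite{LCSS}. Adriani, Sormani, Tablino-Possio, Krause, and Serra-Capizzano \cite{ASTKS} used generalized locally Toeplitz (GLT) theory \cite{GLT} to find the singular value distribution of the original and of the preconditioned sequence, also for unbounded $\mu$. Their eigenvalue results require $\mu$ to be bounded or real, and they left the unbounded complex case open for both sequences. Power singularities are studied in \cite{AST}.

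The difficulty is a general one. Two kinds of tools compare the spectrum of a Hermitian matrix $X$ of size $N$ with that of $X+D$. The first kind uses only the rank of $D$, as do the interlacing inequalities and their extension by Glebsky and Rivera \cite{GR}, but it requires $X+D$ to be normal. The second kind allows nonnormality but needs a norm bound. Golinskii and Serra-Capizzano \cite{GS} assume bounded spectral norms and $\|D\|_1=o(N)$, while Barbarino and Serra-Capizzano \cite{BS} assume $\|D\|_2=o(\sqrt N)$; see also \cite{Barb}. One large sample of $\mu$ is enough to violate such conditions. They cannot simply be dropped, since one large entry in the upper right corner of a tridiagonal Toeplitz matrix can move all its eigenvalues.

In \eqref{pde}, however, the perturbation is itself normal, although the sum is not. Our first aim is to determine what remains of interlacing in this situation. For bounded Hermitian $X$ and normal $D$ of rank $k$ and arbitrary norm, we show that the worst-case number of outliers is of order $k\log k$, and we find the asymptotic constant. If a positive definite preconditioner of bounded condition number is applied, the worst case is of order $k^2$, however close to $1$ the bound is (Theorem \ref{th:main}). Accordingly, the threshold $o(N)$ of the Hermitian distribution theory becomes $o(N/\log N)$ in the first case and $o(\sqrt N)$ in the second, and both are optimal (Theorem \ref{th:distr}). No Toeplitz structure is involved in these results.

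Our second aim is the problem left open in \cite{ASTKS}, which we consider for a.e.\ continuous $\mu$ on an $n\times n$ grid.
\begin{itemize}
\item The nonpreconditioned sequence has the expected distribution if the values of $\mu$ omit a sector, with no restriction on their size. The same holds for arbitrary phases if $|\mu|>n^\alpha$ at only $o(n^2/\log n)$ grid points (Theorem \ref{th:A}).
\item For invertible $\tau$ preconditioners with polynomially small shift, the eigenvalues cluster at $1$ whenever the inverse of the coefficient matrix is polynomially bounded. Two further sufficient conditions can be checked directly on $\mu$ and on the preconditioner (Theorem \ref{th:P}).
\item The unconditional clustering statement is false, even if $|\im\mu|$ is uniformly as small as we like. For the preconditioner shifted by the mean of $\mu$, which is the one used in the experiments of \cite{ASTKS}, a single $\mu$ with a dense null set of discontinuities produces all probability measures as subsequential limits (Theorem \ref{th:any}).
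\end{itemize}
Whether the nonpreconditioned sequence has the expected distribution for \emph{every} a.e.\ continuous $\mu$ is not decided here.

Counting eigenvalues as zeros of a perturbation determinant is a standard method, see e.g.\ \cite{DHK}. The additional step here is a lower bound for the determinant at a suitably chosen point, which makes the size of $D$ cancel. Our extremal matrices use the idea of slow rotations from the work of Berg \cite{Berg} on weighted shifts, which is closely related to Herrero's approximation of normal operators by nilpotents \cite{Herrero}. Theorem \ref{th:any} rests on a local version, for singular pencils, of Friedland's inverse eigenvalue theorem \cite{Fried}.

Section \ref{sec:tools} collects the notation and the tools. Section \ref{sec:normal} contains the general results on normal perturbations. The discretized problem is analyzed in Section \ref{sec:discr} and its preconditioning in Section \ref{sec:prec}. Section \ref{sec:final} gives conclusions and open problems.

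\section{Spectral tools}\label{sec:tools}

\subsection{Notation and terminology}

The eigenvalues $\lambda_j(A)$, counted with algebraic multiplicity, and the singular values $\sigma_j(A)$ are ordered by nonincreasing modulus. We write $\|A\|$ for the spectral norm, $\|A\|_p$ for the Schatten $p$-norm, and $\re A=(A+A^*)/2$. Inequalities between Hermitian matrices refer to the Loewner order. Recall that $\re A\ge cI$ with $c>0$ implies $\|A^{-1}\|\le1/c$. We set $\log^+t=\max(0,\log t)$.

The map $J(w)=(w+w^{-1})/2$ sends $\{0<|w|<1\}$ conformally onto $\mathbb C\setminus[-1,1]$. For $\rho>1$, the \emph{Bernstein ellipse} $E_\rho$ is the closed region bounded by the image of the circle $|w|=1/\rho$. These regions shrink to $[-1,1]$ as $\rho\to1$.

\subsection{Distribution and clustering}

\begin{definition}
Let $A_n$ have size $N_n\to\infty$, and let $\kappa$ be measurable on a set $\mathcal D\subset\mathbb R^d$ of finite positive measure $|\mathcal D|$. We write $\{A_n\}_n\sim_\lambda\kappa$ if
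\[
\frac1{N_n}\sum_{j=1}^{N_n}F(\lambda_j(A_n))\longrightarrow\frac1{|\mathcal D|}\int_{\mathcal D}F(\kappa(y))\,{\rm d}y\qquad\text{for all }F\in C_c(\mathbb C).
\]
We write $\{A_n\}_n\sim_\sigma\kappa$ if the same holds with $\sigma_j(A_n)$ and $|\kappa|$.
\end{definition}

Thus $\{A_n\}_n\sim_\lambda1$ means that every neighborhood of $1$ contains all but $o(N_n)$ eigenvalues. This is what we call clustering at $1$. A sequence is \emph{zero-distributed} if $\{A_n\}_n\sim_\sigma0$. Equivalently $s(A_n)=o(N_n)$, where
\[
s(A):=\sum_j\min(1,\sigma_j(A))\le{\rm rank}\,A .
\]

\subsection{Auxiliary results}

\begin{enumerate}
\item[\bf F\,1.] (Weyl, see \cite{Bhatia}.) For every square matrix $K$ we have $\prod_{j\le m}|\lambda_j(K)|\le\prod_{j\le m}\sigma_j(K)$ for all $m$, and $|\det(I+K)|\le\prod_j(1+\sigma_j(K))$.
\item[\bf F\,2.] If $\|Q_0\|,\|Q_1\|\le1/2$, then $\big|\log|\det(I+Q_1)|-\log|\det(I+Q_0)|\big|\le2\|Q_1-Q_0\|_1$. This follows by differentiating along the segment from $Q_0$ to $Q_1$.
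\item[\bf F\,3.] (See \cite[Chapters 14 and 15]{Rudin}.) A bounded algebraic subset of $\mathbb C^m$ is finite. If $\Phi:\mathbb C^m\to\mathbb C^m$ is holomorphic and $0$ is an isolated zero of $\Phi$, then the image of every neighborhood of $0$ is a neighborhood of $0$.
\end{enumerate}

\section{Normal perturbations of Hermitian matrices}\label{sec:normal}

\begin{definition}
Let $\gamma\ge1$. A \emph{$\gamma$-triple} $(X,D,P)$ consists of three matrices of the same size such that $X$ is Hermitian with $\|X\|\le1$, $D$ is normal, and $P$ is Hermitian with $I\le P\le\gamma I$. We denote by $N_o(k,\rho,\gamma)$ the supremum of the number of eigenvalues of $P^{-1}(X+D)$ outside $E_\rho$, over all $\gamma$-triples of all sizes with ${\rm rank}\,D\le k$.
\end{definition}

The case $\gamma=1$ is the nonpreconditioned one. The unperturbed matrix $P^{-1}X$ is similar to the Hermitian contraction $P^{-1/2}XP^{-1/2}$, so its spectrum lies in $[-1,1]$.

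\subsection{Determinant estimates}

Given a $\gamma$-triple, let $d_j$ be the eigenvalues of $D$. For $|\zeta|\ge4$ we define
\[
\mathcal L(\zeta)=\sum_j\log^+|d_j|-\log|f(\zeta)|,\qquad\text{where}\quad f(z)=\frac{\det(X+D-zP)}{\det(X-zP)} .
\]
The first lemma shows that it is enough to bound $\mathcal L$ from above at a single point.

\begin{lemma}\label{lem:jensen}
\begin{enumerate}
\item Let $\rho>1$ and $\max(1/2,1/\rho)<r<1$. For $|\zeta|\ge4$, the number of eigenvalues of $P^{-1}(X+D)$ outside $E_\rho$ is at most
\[
\big(\mathcal L(\zeta)+C_r\,s(D)\big)/g(|\zeta|).
\]
Here $C_r$ depends only on $r$. The function $g$ depends only on $r$ and $\rho$, is positive and nondecreasing, and tends to $\log(r\rho)$ at infinity.
\item Let $(X_n,D_n,P_n)$ be $\gamma$-triples of size $N_n$ with $\{P_n^{-1}X_n\}_n\sim_\lambda\kappa$ and $\{D_n\}_n\sim_\sigma0$. If $\mathcal L(\zeta_n)\le o(N_n)$ for some $|\zeta_n|\ge4$, then $\{P_n^{-1}(X_n+D_n)\}_n\sim_\lambda\kappa$.
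\end{enumerate}
\end{lemma}

\begin{prova}
The function $f\circ J$ extends holomorphically to the unit disk, with value $1$ at $0$. Its zeros $w_i$ correspond to the eigenvalues of $P^{-1}(X+D)$ outside $[-1,1]$. Let $1/C_r$ be the distance from $J(\{|w|=r\})$ to $[-1,1]$. On this curve $\|(X-zP)^{-1}\|\le C_r$. Since $f(z)=\det(I+D(X-zP)^{-1})$ and $\sigma_j(D)=|d_j|$, {\bf F\,1} gives there
\[
\log|f(z)|\le\sum_j\log(1+C_r|d_j|)\le M:=\sum_j\log^+|d_j|+C_r\,s(D).
\]
Write $\zeta=J(a)$ with $|a|<1$, so that $|a|\le1/|\zeta|\le1/4$. Let $\omega_a$ be the harmonic measure of the circle $|w|=r$ seen from $a$. The Poisson--Jensen formula reads
\begin{equation}\label{PJ}
\sum_{|w_i|<r}\log\left|\frac{r^2-\bar w_ia}{r(a-w_i)}\right|+\int\big(M-\log|f\circ J|\big)\,{\rm d}\omega_a=\mathcal L(\zeta)+C_r\,s(D).
\end{equation}
The summands and the integrand on the left are nonnegative. Item 1 follows by taking for $g(t)$ the minimum of the summand over $|a|\le1/t$ and $|w_i|\le1/\rho$.

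In the setting of item 2, item 1 shows that only $o(N_n)$ eigenvalues lie outside any given neighborhood of $[-1,1]$. Now fix $r\in(1/2,1)$. The density of $\omega_a$ with respect to normalized arc length is at least $1/3$. By \eqref{PJ}, the function $\varphi\mapsto M-\log|f(J(re^{\iu\varphi}))|$ therefore has $L^1$ norm $o(N_n)$.

For $m\ge1$, let $\Phi_m(\lambda)$ be the $m$-th Fourier coefficient of $\varphi\mapsto\log|J(re^{\iu\varphi})-\lambda|$. Since $f$ is the quotient of the two characteristic polynomials, we obtain
\begin{equation}\label{moments}
\sum_j\Phi_m\big(\lambda_j(P_n^{-1}(X_n+D_n))\big)-\sum_j\Phi_m\big(\lambda_j(P_n^{-1}X_n)\big)=o(N_n).
\end{equation}
Each $\Phi_m$ is continuous on $\mathbb C$ and vanishes at infinity. The identity $2w(J(w)-\cos\theta)=(1-we^{\iu\theta})(1-we^{-\iu\theta})$ gives $\Phi_m(\cos\theta)=-r^m\cos(m\theta)/m$. Hence the span of $1,\Phi_1,\Phi_2,\dots$ is dense in $C[-1,1]$. Any $F\in C_c(\mathbb C)$ thus differs from an element of this span by a bounded function that is as small as we like in a neighborhood of $[-1,1]$. So \eqref{moments} holds with $F$ in place of $\Phi_m$.
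\end{prova}

\begin{lemma}\label{lem:add}
Let $P=I$.
\begin{enumerate}
\item If $|\zeta|\ge4$ and $|\zeta-d_j|\ge2$ for all $j$, then
\[
\mathcal L(\zeta)\le3s(D)+\sum_{|d_j|>1}\left[\log|\zeta|+\log\Big(1+\frac{|\zeta|}{|\zeta-d_j|}\Big)\right].
\]
\item If at most $k$ of the $|d_j|$ exceed $1$, where $k\ge1$, then there is $\zeta$ with $|\zeta|\ge4\sqrt k$ and
$\mathcal L(\zeta)\le\frac12k\log k+Ck+3s(D)$. The constant $C$ is absolute.
\end{enumerate}
\end{lemma}

\begin{prova}
Put $Q_1=(D-\zeta I)^{-1}X$ and $Q_0=-X/\zeta$. Then
\[
f(\zeta)=\frac{\det(I+Q_1)}{\det(I+Q_0)}\prod_j\Big(1-\frac{d_j}{\zeta}\Big).
\]
Since $D$ is normal, both $Q_0$ and $Q_1$ have norm at most $1/2$, and
\[
\|Q_1-Q_0\|_1\le\sum_j\Big|\frac1{d_j-\zeta}+\frac1\zeta\Big|\le\sum_j\min\Big(\frac34,\frac{|d_j|}8\Big)\le s(D).
\]
By {\bf F\,2}, the quotient of determinants has modulus at least $e^{-2s(D)}$. For $|d|\le1$ we have $-\log|1-d/\zeta|\le|d|$. For $|d|>1$ we use
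\[
\frac{|d|}{|1-d/\zeta|}=\frac{|\zeta|\,|d|}{|\zeta-d|}\le|\zeta|\Big(1+\frac{|\zeta|}{|\zeta-d|}\Big).
\]
This proves item 1.

The annulus $4\sqrt k\le|\zeta|\le8\sqrt k$ has area $48\pi k$. Its points at distance less than $2$ from some $d_j$ occupy an area of at most $4\pi k$. By scaling, the mean of $\log(1+|\zeta|/|\zeta-d|)$ over the annulus is bounded independently of $d$ and $k$. Hence at one of the remaining points the sum of these nonnegative functions over $|d_j|>1$ is $O(k)$. Item 2 now follows from item 1.
\end{prova}

\begin{lemma}\label{lem:mult}
If at most $k$ of the $|d_j|$ exceed $1$, then there is $\zeta\le-4$ with
\[
\mathcal L(\zeta)\le s(D)+k(k+1)\log(36\gamma^2).
\]
\end{lemma}

\begin{prova}
Let $q=36\gamma^2$. For some $R\in\{1,q,\dots,q^k\}$ the interval $(R,qR]$ contains no $|d_j|$. Split $D=D_0+VD_1V^*$ spectrally, where $\|D_0\|\le R$, $V$ has $l\le k$ orthonormal columns, and $D_1$ is diagonal with entries of modulus larger than $qR$. Take $\zeta=-4R$ and $Q=X-\zeta P$, so that $3RI\le Q\le5\gamma RI$. Then
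\[
f(\zeta)=\det(I+Q^{-1}D_0)\,\det D_1\,\det\big(D_1^{-1}+V^*(Q+D_0)^{-1}V\big).
\]
We have $\|Q^{-1}D_0\|\le1/3$ and $\|Q^{-1}D_0\|_1\le s(D)/3$. By {\bf F\,2} the first factor has modulus at least $e^{-s(D)}$.

From $\re(Q+D_0)\ge2RI$ and $\|Q+D_0\|\le6\gamma R$ we get
\[
\re\big((Q+D_0)^{-1}\big)\ge\frac{2R}{(6\gamma R)^2}I=\frac2{qR}I .
\]
The matrix in the last factor thus has real part at least $(qR)^{-1}I$, and its determinant has modulus at least $(qR)^{-l}$. Altogether,
\[
\mathcal L(\zeta)\le s(D)+\sum_{1<|d_j|\le R}\log|d_j|+l\log(qR)\le s(D)+k\log(qR),
\]
and $qR\le q^{k+1}$.
\end{prova}

\subsection{A family of extremal matrices}\label{ssec:family}

We construct a normal matrix that acts on a subspace almost as a weighted shift with large weights. The error is orthogonal to that subspace, and so it can be absorbed by Hermitian corrections of $X$ and $P$.

\paragraph{The normal matrix.}
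Fix integers $M\ge2$, $\beta\ge0$, $p\ge1$, $\ell_1,\dots,\ell_{M-1}\ge2$, and positive numbers $r_1,\dots,r_M$. Define unit vectors $\chi(0),\dots,\chi(K)\in\mathbb R^M$ as follows. The vector $\chi(0)$ is the first coordinate vector. In stage $m=1,\dots,M-1$, we stay at the $m$-th coordinate vector for $\beta\ell_m$ steps, and then rotate it into the $(m+1)$-th in $\ell_m$ steps of angle $\pi/(2\ell_m)$. Thus $K=(\beta+1)\sum_m\ell_m$, and the coordinate $\chi_m(j)$ is nonzero exactly for $j$ in an interval $[a_m,b_m]$.

Consider a space with orthonormal basis $e_{m,j}$ ($1\le m\le M$, $a_m\le j\le b_m+1$) and $u_1,\dots,u_p$. Set
\[
De_{m,j}=r_me_{m,j+1}\quad(j\le b_m),\qquad De_{m,b_m+1}=r_me_{m,a_m},\qquad Du_i=0 .
\]
The matrix $D$ is a direct sum of multiples of cyclic permutations, hence normal. Its rank is
\[
k_0=(K+1)+\sum_m(\ell_m-1)+M=(\beta+2)\sum_m\ell_m+2,
\]
and its size is $k_0+p$.

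\paragraph{The weighted shift.}
For $0\le j\le K$ let $v_j=\sum_m\chi_m(j)e_{m,j}$. These vectors and the $u_i$ form an orthonormal basis of a subspace $\mathcal V$. Since $Dv_j=\sum_mr_m\chi_m(j)e_{m,j+1}$, we can write
\[
Dv_j=z_jv_{j+1}+g_j\quad(j<K),\qquad Dv_K=g_K=r_Me_{M,K+1},
\]
where $z_j$ is real, $g_j\perp\mathcal V$, and $g_j$ is a combination of the vectors $e_{m,j+1}$. In particular the $g_j$ are mutually orthogonal. If the step from $j$ to $j+1$ belongs to stage $m$, then
\begin{equation}\label{step}
\max\big(|z_j-r_m|,\|g_j\|\big)\le\|Dv_j-r_mv_{j+1}\|\le\frac{\pi r_m}{2\ell_m}+|r_{m+1}-r_m| .
\end{equation}
With $Z=\sum_{j<K}z_jv_{j+1}v_j^*$ and $G=\sum_{j\le K}g_jv_j^*$, we have $D=Z+G$ on $\mathcal V$.

\paragraph{The Hermitian matrices.}
Let $X_0$ be one half of the adjacency matrix of the path $v_K,u_1,\dots,u_p,v_0$, extended by zero. Then $\|X_0\|\le1$. Given a matrix $B$ with $\|B\|<1$ that maps $\mathcal V$ into $\mathcal V^\perp$ and vanishes on $\mathcal V^\perp$, put
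\[
P=I+B+B^*,\qquad F=B(X_0+Z)-G,\qquad X=X_0+F+F^* .
\]
The matrices $B+B^*$ and $F+F^*$ are block off-diagonal with respect to $\mathcal V\oplus\mathcal V^\perp$. Hence $\|P-I\|=\|B\|$ and $\|X\|\le1+\|F\|$.

\begin{lemma}\label{lem:family}
Let $\Pi=\prod_{j<K}z_j$ and $\rho>1$. If
\begin{equation}\label{crit}
\log|\Pi|\ge(k_0+p)\log\rho+\log(p+3),
\end{equation}
then $P^{-1}(X+D)$ has at least $p$ eigenvalues outside $E_\rho$.
\end{lemma}

\begin{prova}
Both $F^*$ and $B^*$ vanish on $\mathcal V$, and $\mathcal V$ is invariant under $X_0+Z$. For $v\in\mathcal V$ we get
\[
(X+D)v=(I+B)(X_0+Z)v=P(X_0+Z)v .
\]
So $P^{-1}(X+D)$ coincides with $X_0+Z$ on $\mathcal V$. The directed graph of this restriction has only one cycle besides the $2$-cycles of the path. That cycle passes through all the vertices and has weight $2^{-p-1}\Pi$. The characteristic polynomial of the restriction is therefore
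\[
2^{-p-2}\big(z^{K-1}U_{p+2}(z)-2\Pi\big),
\]
where $U_{p+2}$ is the Chebyshev polynomial of the second kind. On $E_\rho$ we have $|z|\le\rho$ and $|U_{p+2}(z)|\le(p+3)\rho^{p+2}$. By \eqref{crit}, none of the $K+p+1$ zeros lies in $E_\rho$.
\end{prova}

\subsection{Outliers and eigenvalue distribution}

\begin{theorem}\label{th:main}
Let $\rho>1$ be fixed. Then
\begin{itemize}
\item[\bf a1.] $\displaystyle N_o(k,\rho,1)=(1+o(1))\,\frac{k\log k}{2\log\rho}$ as $k\to\infty$;
\item[\bf a2.] for every $\gamma>1$ there are $c,C>0$, depending only on $\rho$ and $\gamma$, such that $ck^2\le N_o(k,\rho,\gamma)\le Ck^2$ for all $k\ge1$.
\end{itemize}
\end{theorem}

\begin{prova}
\emph{Upper bounds.} We have $s(D)\le k$. By item 1 of Lemma \ref{lem:jensen} and item 2 of Lemma \ref{lem:add},
\[
N_o(k,\rho,1)\le\frac{\frac12k\log k+(C+3+C_r)k}{g(4\sqrt k)} .
\]
We divide by $k\log k$, let $k\to\infty$, and then let $r\to1$. The upper bound in {\bf a2} follows from Lemmas \ref{lem:jensen} and \ref{lem:mult} with any fixed $r$.

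\emph{Lower bound in {\bf a1}.} Fix $\rho'>\rho$, an integer $\beta\ge0$, and $\delta>0$ with $(1+4\delta)E_\rho\subset E_{\rho'}$. In Subsection \ref{ssec:family} take
\[
\tilde m=3+\min(m,M+1-m),\qquad r_m=\delta\tilde m,\qquad\ell_m=2\tilde m,\qquad B=0 .
\]
The right side of \eqref{step} is at most $2\delta$, and $r_M=4\delta$. Hence $\|X\|\le1+4\delta$, $P=I$, and $z_j\ge\delta\tilde m/2$ in stage $m$. As $M\to\infty$, we have $k_0=\frac12(\beta+2)M^2+O(M)$ and
\[
\log\Pi\ge(\beta+1)\sum_{m<M}2\tilde m\log\frac{\delta\tilde m}2=\frac{\beta+1}2M^2\log M+O(M^2)=\Big(\frac{\beta+1}{\beta+2}+o(1)\Big)\frac{k_0\log k_0}2 .
\]
So \eqref{crit} holds for $\rho'$ with some
\[
p=\Big(\frac{\beta+1}{\beta+2}+o(1)\Big)\frac{k_0\log k_0}{2\log\rho'} .
\]
Dividing $X$ and $D$ by $1+4\delta$ gives a $1$-triple with at least $p$ eigenvalues outside $E_\rho$. The ratio of consecutive values of $k_0$ tends to $1$, and $N_o$ is nondecreasing in $k$. Hence the same asymptotic lower bound holds for all $k$. Finally let $\beta\to\infty$ and $\rho'\to\rho$.

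\emph{Lower bound in {\bf a2}.} Fix $\ell\ge7$ so large that $b=3/(\ell-3)$ satisfies $(1+b)/(1-b)\le\gamma$. Take
\[
\beta=0,\qquad\ell_m=\ell,\qquad r_m=(1+1/\ell)^{\min(m-1,M-m)},\qquad B=\sum_{j<K}z_j^{-1}g_jv_{j+1}^* .
\]
The right side of \eqref{step} is at most $3r_m/\ell$. Hence $z_j\ge(1-3/\ell)r_m$ in stage $m$, and $\|B\|\le b\le3/4$. Moreover $BZ=G-g_Kv_K^*$ and $\|g_K\|=1$. Thus $F=BX_0-g_Kv_K^*$ and $\|X\|\le3$. Now $k_0=2\ell(M-1)+2$, and $\log\Pi\ge c_1k_0^2$ for large $M$, with $c_1=c_1(\ell)>0$.

Choose $\rho'$ with $12E_\rho\subset E_{\rho'}$. For large $M$, \eqref{crit} holds for $\rho'$ with $p=\lfloor c_2k_0^2\rfloor$, where $c_2>0$ is small. Passing to the $\gamma$-triple $(X/3,D/3,P/(1-b))$ multiplies the eigenvalues by $(1-b)/3\ge1/12$. So at least $p$ of them stay outside $E_\rho$. Monotonicity in $k$ and the trivial bound $N_o\ge1$ complete the proof.
\end{prova}

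In the next theorem $D_n$ may have full rank. By scaling, the result applies to any uniformly bounded Hermitian $X_n$ and any positive definite $P_n$ with $\|P_n\|$ and $\|P_n^{-1}\|$ bounded.

\begin{theorem}\label{th:distr}
Let $(X_n,D_n,P_n)$ be $\gamma$-triples of size $N_n$, with $\{P_n^{-1}X_n\}_n\sim_\lambda\kappa$ and $\{D_n\}_n\sim_\sigma0$. Let $k_n$ be the number of eigenvalues of $D_n$ of modulus larger than $1$. Then $\{P_n^{-1}(X_n+D_n)\}_n\sim_\lambda\kappa$ in each of the following cases:
\begin{itemize}
\item[\bf b1.] $\gamma=1$ and $k_n=o(N_n/\log N_n)$;
\item[\bf b2.] $\gamma>1$ and $k_n=o(\sqrt{N_n})$.
\end{itemize}
Both conditions are optimal. For every $c>0$, the conclusion fails for some sequence with $\gamma=1$ and ${\rm rank}\,D_n\le cN_n/\log N_n$. For every $c>0$ and $\gamma>1$, it fails for some sequence with ${\rm rank}\,D_n\le c\sqrt{N_n}$.
\end{theorem}

\begin{prova}
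Item 2 of Lemma \ref{lem:add} in case {\bf b1}, and Lemma \ref{lem:mult} in case {\bf b2}, applied with $k=k_n+1$, give $\mathcal L(\zeta_n)\le o(N_n)$. We conclude by item 2 of Lemma \ref{lem:jensen}.

For the optimality, use the two families from the proof of Theorem \ref{th:main}, indexed by $M$. Take $p=\lfloor Lk_0\log k_0\rfloor$ in the first and $p=Lk_0^2$ in the second. If the integer $L$ is large, the rank bounds hold for large $M$. If $\rho>1$ is then chosen close to $1$, \eqref{crit} holds for large $M$. Hence at most $k_0=o(p)$ of the $k_0+p$ eigenvalues of $P^{-1}(X+D)$ lie in $E_\rho$.

On the other hand, $P^{-1/2}XP^{-1/2}-X_0$ is Hermitian of rank $O(k_0)$. By interlacing, the eigenvalues of $P^{-1}X$ are distributed as those of $X_0$, that is, as $\cos\theta$ on $[0,\pi]$. The normalization to a $\gamma$-triple multiplies both spectra by the same constant.
\end{prova}

\section{Discretized problem and eigenvalue analysis}\label{sec:discr}

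\subsection{Discretization}

Let $h=1/(n+1)$, $\mi n=(n,n)$, and $\Omega_h=\Omega\cap h\mathbb Z^2$. Let $b_{\mi k}$, $\mi k\in\mathbb Z^2$, be the Fourier coefficients of
\[
t_\alpha(\theta_1,\theta_2)=\big[4\sin^2(\theta_1/2)+4\sin^2(\theta_2/2)\big]^{\alpha/2}.
\]
After multiplication by $h^\alpha$, the scheme of \cite{HZD} has the coefficient matrix
\[
\hat A_{\mi n}=T_{\mi n}+h^\alpha D_{\mi n}(\mu),\qquad T_{\mi n}=[b_{(x-y)/h}]_{x,y\in\Omega_h},\qquad D_{\mi n}(\mu)=\diag_{x\in\Omega_h}\mu(x).
\]
The matrix $T_{\mi n}$ is real symmetric, $\|T_{\mi n}\|\le8$, and $\{T_{\mi n}\}_n\sim_\lambda t_\alpha$ \cite{GLT}.

We recall some standard properties of the coefficients (cf.\ \cite{CRSTV}). The Fourier coefficients of $\exp(-4u\sin^2(\theta/2))$, $u>0$, are $p_u(m)=e^{-2u}I_m(2u)$, with $I_m$ the modified Bessel function. They are positive, have sum $1$, and decrease strictly with $|m|$. By the local limit theorem,
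\begin{equation}\label{llt}
p_u(m)=(4\pi u)^{-1/2}\big(e^{-m^2/(4u)}+o(1)\big)\qquad\text{as }u\to\infty,\text{ uniformly in }m .
\end{equation}
Put ${\rm d}\nu(u)=u^{-1-\alpha/2}\,{\rm d}u/|\Gamma(-\alpha/2)|$. From $y^{\alpha/2}=\int_0^\infty(1-e^{-uy})\,{\rm d}\nu(u)$ we get
\begin{equation}\label{subord}
b_{\mi k}=\int_0^\infty\big(\delta_{\mi k,\mi0}-p_u(k_1)p_u(k_2)\big)\,{\rm d}\nu(u).
\end{equation}
Thus $a_{\mi k}:=-b_{\mi k}>0$ for $\mi k\ne\mi0$, and $b_{\mi0}=\sum_{\mi k\ne\mi0}a_{\mi k}$. Moreover
\begin{equation}\label{decay}
a_{\mi k}=c_\alpha|\mi k|^{-2-\alpha}+O(|\mi k|^{-4}).
\end{equation}
Indeed, $t_\alpha$ differs from a smooth cutoff of $|\theta|^\alpha$ by a periodic function with four integrable derivatives, and the kernel of the multiplier $|\theta|^\alpha$ is $-c_\alpha|y|^{-2-\alpha}$ away from the origin.

\subsection{The case of an unbounded complex wave number}

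We call $\mu:\Omega\to\mathbb C$ \emph{admissible} if it is continuous almost everywhere. In \cite{ASTKS} the truncations of $\mu$ are assumed Riemann-integrable at every level. This implies admissibility. Conversely, an admissible function has Riemann-integrable truncations at all but countably many levels.

If $\mu$ is admissible and $M_n\to\infty$, then
\begin{equation}\label{tail}
\#\{x\in\Omega_h:|\mu(x)|>M_n\}=o(n^2).
\end{equation}
In fact, the closures of the sets $\{|\mu|>M\}$ decrease to a null set as $M\to\infty$, and the upper limit of the proportion of grid points in a closed set is at most its measure. In particular $\{h^\alpha D_{\mi n}(\mu)\}_n\sim_\sigma0$.

\begin{theorem}\label{th:A}
Let $\mu$ be admissible. Then $\{\hat A_{\mi n}\}_n\sim_\lambda t_\alpha$ in each of the following cases:
\begin{itemize}
\item[\bf c1.] $\#\{x\in\Omega_h:|\mu(x)|>n^\alpha\}=o(n^2/\log n)$;
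\item[\bf c2.] $\mu$ takes no value in some sector $\{z:|z|>R,\ |\arg(e^{-\iu\varphi}z)|<\epsilon\}$, with $0<\epsilon<\pi/2$.
\end{itemize}
\end{theorem}

\begin{prova}
Take $X_n=T_{\mi n}/8$, $D_n=h^\alpha D_{\mi n}(\mu)/8$, and $P_n=I$. Case {\bf c1} follows from {\bf b1}. In case {\bf c2}, the fixed point $\zeta=4e^{\iu\varphi}/\sin\epsilon$ is at distance at least $2$ from the spectrum of $D_n$ for large $n$. Item 1 of Lemma \ref{lem:add} gives $\mathcal L(\zeta)\le C_\epsilon\,s(D_n)=o(n^2)$, and item 2 of Lemma \ref{lem:jensen} applies.
\end{prova}

\begin{remark}
Case {\bf c2} includes every admissible $\mu$ whose imaginary part has a constant sign, as in passive media. Case {\bf c1} holds, with arbitrary phases, if $|\mu(x)|\le C\exp(|x-x_0|^{-b})$ with $b<2$. For comparison, when $|\mu(x)|=|x|^{-b}$ the condition $\|h^\alpha D_{\mi n}(\mu)\|_2=o(n)$ of \cite{BS} holds only for $b<\alpha+1$.
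\end{remark}

\section{Preconditioning}\label{sec:prec}

\subsection{The $\tau$ algebra}

Let $\tau_{\mi n}$ be the natural $\tau$ matrix of $T_{\mi n}$, obtained by subtracting the Hankel correction on each level \cite{BC}, and put $H_{\mi n}=T_{\mi n}-\tau_{\mi n}$. For a function $u$ on $\Omega_h$ or on $\Omega$, let $\tilde u$ be its extension that is odd and $2$-periodic in each variable. Then
\begin{equation}\label{tau}
(\tau_{\mi n}u)(x)=\sum_{|\mi k|_\infty<n}b_{\mi k}\,\tilde u(x-h\mi k),\qquad
(H_{\mi n}u)(x)=\sum_{|\mi k|_\infty<n,\ x-h\mi k\notin\Omega}a_{\mi k}\,\tilde u(x-h\mi k).
\end{equation}
Both matrices are real symmetric. The eigenvectors of $\tau_{\mi n}$ are $\sin(\pi j_1x_1)\sin(\pi j_2x_2)$, $\mi j\in\{1,\dots,n\}^2$, and we write its eigenvalues as $h^\alpha\Lambda^{(n)}_{\mi j}$. As in \cite{ASTKS,LCSS}, the preconditioners are
\[
P_{\mi n}=\tau_{\mi n}+h^\alpha\bar\mu_nI,\qquad\bar\mu_n\in\mathbb C .
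\]
The usual choices are $\bar\mu_n=0$ and the mean $\bar\mu_n=n^{-2}\sum_{x\in\Omega_h}\mu(x)$.

\begin{lemma}\label{lem:tau}
\begin{enumerate}
\item We have $\Lambda_{\mi j}^{(n)}\ge|\mi j|^\alpha$. The limits $\Lambda_{\mi j}=\lim_n\Lambda_{\mi j}^{(n)}$ exist and satisfy $|\Lambda_{\mi j}-(\pi|\mi j|)^\alpha|\le2^\alpha/\sqrt\pi$. Moreover $\Lambda_{1,1}<\Lambda_*:=\min_{\mi j\ne(1,1)}\Lambda_{\mi j}$.
\item The off-diagonal entries of $\tau_{\mi n}$ are negative and its row sums are nonnegative. For each compact subset of $\Omega$ there is $c>0$ such that $|(\tau_{\mi n})_{xy}|\ge ch^{2+\alpha}$ for large $n$ and all grid points $x\ne y$ in that subset.
\end{enumerate}
\end{lemma}

\begin{prova}
With $\theta=\pi h\mi j$, formula \eqref{tau} gives
\[
h^\alpha\Lambda^{(n)}_{\mi j}=\sum_{0<|\mi k|_\infty<n}a_{\mi k}(1-\cos\mi k\cdot\theta)+\sum_{|\mi k|_\infty\ge n}a_{\mi k}
=t_\alpha(\theta)+\sum_{|\mi k|_\infty\ge n}a_{\mi k}\cos\mi k\cdot\theta .
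\]
The middle expression is at least $t_\alpha(\theta)/2\ge(2h|\mi j|)^\alpha/2\ge(h|\mi j|)^\alpha$. The last expression and \eqref{decay} give
\[
\Lambda_{\mi j}=(\pi|\mi j|)^\alpha+c_\alpha\int_{|y|_\infty>1}\frac{\cos(\pi\mi j\cdot y)}{|y|^{2+\alpha}}\,{\rm d}y .
\]
The second term has modulus at most $2\pi c_\alpha/\alpha=2^\alpha\Gamma(1+\alpha/2)/\Gamma(1-\alpha/2)\le2^\alpha/\sqrt\pi$. Consequently $2^{-\alpha}(\Lambda_*-\Lambda_{1,1})\ge\frac\pi2(\sqrt5-\sqrt2)-\frac2{\sqrt\pi}>0$.

By \eqref{subord} and \eqref{tau}, $\tau_{\mi n}=\int_0^\infty(I-Q_u\otimes Q_u)\,{\rm d}\nu(u)$, where
\[
(Q_u)_{ij}=p_u(i-j)-p_u(m)\mathbf 1_{m<n},\qquad m=\min(i+j,\,2n+2-i-j)>|i-j| .
\]
Thus $0<(Q_u)_{ij}\le p_u(i-j)$, which proves the statements on signs. If $ih,jh\in[\delta,1-\delta]$, then $m\ge|i-j|+2\delta/h$. By \eqref{llt}, $(Q_u)_{ij}\ge c_\delta h$ for $h^{-2}\le u\le2h^{-2}$ and large $n$. The $\nu$-measure of this interval is a constant multiple of $h^\alpha$, and the lower bound follows.
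\end{prova}

\subsection{Spectral clustering}

The matrices $P_{\mi n}$ are ill-conditioned and possibly indefinite, so Theorem \ref{th:distr} does not apply to them. The principle of looking for one good point $\zeta$ is still effective. We say that the preconditioners are \emph{definite} if there are $C>0$ and unimodular $\omega_n$ with $\re(\omega_nP_{\mi n})\ge n^{-C}I$ for large $n$. By Lemma \ref{lem:tau} this holds if $\re\bar\mu_n\ge0$. It also holds if $|\im\bar\mu_n|$ is bounded below by a power of $n$.

\begin{theorem}\label{th:P}
Let $\mu$ be admissible, let $h^\alpha\bar\mu_n=O(n^{-\delta})$ for some $\delta>0$, and let $P_{\mi n}$ be invertible. Then $\{P_{\mi n}^{-1}\hat A_{\mi n}\}_n\sim_\lambda1$ in each of the following cases:
\begin{itemize}
\item[\bf p1.] $\|\hat A_{\mi n}^{-1}\|=O(n^C)$ for some $C$;
\item[\bf p2.] $\|P_{\mi n}^{-1}\|=O(n^C)$ for some $C$, and $\sum_{x\in\Omega_h}\log(1+|\mu(x)|)=o(n^2\log n)$;
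\item[\bf p3.] the preconditioners are definite, and the values of $\mu$ lie in a half-plane.
\end{itemize}
\end{theorem}

\begin{prova}
We may assume $\delta\le1/2$. Put
\[
K=P_{\mi n}^{-1}\hat A_{\mi n}-I=P_{\mi n}^{-1}\big(H_{\mi n}+h^\alpha D_{\mi n}(\mu)-h^\alpha\bar\mu_nI\big).
\]
By \eqref{tau} and \eqref{decay}, the rows of $H_{\mi n}$ at distance at least $h\sqrt n$ from $\partial\Omega$ have absolute sums $O(n^{-\alpha/2})$. By symmetry, $H_{\mi n}$ is a matrix of norm $O(n^{-\alpha/2})$ plus one of rank $O(n^{3/2})$. By \eqref{tail}, $h^\alpha D_{\mi n}(\mu)$ is a matrix of norm $O(n^{-\alpha/2})$ plus one of rank $o(n^2)$. By Lemma \ref{lem:tau}, all but $o(n^2)$ eigenvalues of $\tau_{\mi n}$ exceed $n^{-\delta/2}$. So $P_{\mi n}^{-1}$ is a matrix of norm $O(n^{\delta/2})$ plus one of rank $o(n^2)$. Therefore
\begin{equation}\label{split}
K=R+E,\qquad k:={\rm rank}\,R=o(n^2),\qquad\|E\|=O(n^{-\delta/2}).
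\end{equation}

We claim that the eigenvalues of any sequence of the form \eqref{split} cluster at $0$, provided that
\begin{equation}\label{logsum}
\sum_{j\le k}\log^+\sigma_j(K)=o(n^2\log n).
\end{equation}
Indeed, suppose that $m>k$ eigenvalues have modulus larger than $\epsilon$. For large $n$, {\bf F\,1} gives $\epsilon^m\le e^{o(n^2\log n)}\,n^{-\delta(m-k)/3}$, whence $m=o(n^2)$.

In case {\bf p2}, we have $\sigma_j(K)\le O(n^C)\,\big(1+\sigma_j(D_{\mi n}(\mu))\big)$, so \eqref{logsum} holds.

In the other two cases we find $\zeta=\zeta_n$, with $|\zeta|\ge1$, such that $|\zeta|$ and the norm of
\[
(K-\zeta I)^{-1}=\big(\hat A_{\mi n}-(1+\zeta)P_{\mi n}\big)^{-1}P_{\mi n}
\]
are bounded by a power of $n$. In case {\bf p1} take $\zeta=-1$. In case {\bf p3} let $\omega$ be unimodular with $\re(\omega\mu)$ bounded below, and take $1+\zeta=-\bar\omega\,\omega_n\,n^{C+1}$. Then $\re\big(\omega(\hat A_{\mi n}-(1+\zeta)P_{\mi n})\big)\ge(n-O(1))I$, as required.

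Now consider
\[
\tilde K=K(I-K/\zeta)^{-1}=-\zeta I-\zeta^2(K-\zeta I)^{-1}.
\]
By the resolvent identity, $\tilde K$ differs from $E(I-E/\zeta)^{-1}$ by a matrix of rank $k$. So $\tilde K$ has the form \eqref{split}. Its norm is bounded by a power of $n$, so it satisfies \eqref{logsum}, and its eigenvalues cluster at $0$. An eigenvalue $\lambda$ of $K$ with $|\lambda|>\epsilon$ corresponds to the eigenvalue $\lambda/(1-\lambda/\zeta)$ of $\tilde K$, of modulus larger than $\epsilon/(1+\epsilon)$. Hence the eigenvalues of $K$ cluster at $0$ as well.
\end{prova}

\subsection{Every limit distribution can occur}

By \eqref{split}, the singular values cluster at $1$ without any of the conditions {\bf p1}--{\bf p3}, as already shown in \cite{ASTKS}. For the eigenvalues this is not so. The reason is that very large values of $\mu$ on a grid line effectively delete that line from the pencil $\hat A_{\mi n}-zP_{\mi n}$, and the remaining pencil can be singular. Near such a pencil, diagonal perturbations can produce any spectrum.

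\begin{lemma}\label{lem:inverse}
Let $P$ be positive semidefinite of size $m$, with kernel spanned by a vector $\psi$ having no zero entry, and let $A\psi=0$. For every polynomial $q$ of degree at most $m-1$ and every $\epsilon>0$, there are a complex diagonal matrix $W$ with $\|W\|<\epsilon$ and a number $t\ne0$ such that
\[
\det(A+W-zP)=t\,q(z).
\]
\end{lemma}

\begin{prova}
Since $\det P=0$, the map $\Phi:w\mapsto\det(A+\diag w-zP)$ sends $\mathbb C^m$ into the $m$-dimensional space of polynomials of degree at most $m-1$. Also $\Phi(0)=0$, because $(A-zP)\psi=0$. By {\bf F\,3}, it suffices to show that $\Phi^{-1}(0)$ is bounded.

If it is not, it contains a sequence along which the coordinates in a nonempty index set $\mathcal I$ tend to infinity, while the others converge. Divide $\Phi(w)$ by $\prod_{i\in\mathcal I}w_i$ and pass to the limit. We obtain $\det(A_1-zP_1)\equiv0$ for some matrix $A_1$, where $P_1$ is the principal submatrix of $P$ on the complement of $\mathcal I$, and an empty determinant equals $1$. But $P_1$ is positive definite, since $\psi$ has no zero entry. This is a contradiction.
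\end{prova}

We now construct the singular pencil. Since $\alpha<2$, Lemma \ref{lem:tau} allows us to fix an integer $l\ge2$ with
\begin{equation}\label{choice}
\Lambda_{1,1}+\sin^2\Big(\frac\pi{2l}\Big)\Lambda_{l,1}<\Lambda_* .
\end{equation}
Put $\xi=1/(2l)$ and $U=\{x\in\Omega:x_1\ne\xi\}$. We consider only those $n$ for which $n+1$ is a prime larger than $2l$. Then $n$ is even, and the corresponding grids are pairwise disjoint. Let $\xi_n$ be a grid abscissa nearest to $\xi$, and let $S_n=\{x\in\Omega_h:x_1=\xi_n\}$. A prime on a matrix denotes its principal submatrix on $\Omega_h\setminus S_n$.

By Lemma \ref{lem:tau} and the Perron--Frobenius theorem, the least eigenvalue $h^\alpha\beta_n$ of $\tau'_{\mi n}$ is simple and has a positive eigenvector $\psi_n$. Extend $\psi_n$ by zero to $S_n$, and define
\[
m_n(x)=-h^{-\alpha}\,\frac{(T_{\mi n}\psi_n)(x)}{\psi_n(x)},\qquad x\in\Omega_h\setminus S_n .
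\]
By construction, the pair
\begin{equation}\label{pair}
A=T'_{\mi n}+h^\alpha\diag m_n,\qquad P=\tau'_{\mi n}-h^\alpha\beta_nI
\end{equation}
satisfies the assumptions of Lemma \ref{lem:inverse}. It remains to see that the $m_n$ approximate a single function.

\begin{lemma}\label{lem:limit}
There are an infinite set $\mathcal N$ of such sizes $n$, a number $\beta\in(\Lambda_{1,1},\Lambda_*)$, and a continuous $\mu_0:U\to\mathbb R$ with the following property. Along $\mathcal N$, $\beta_n\to\beta$, and $m_n-\mu_0\to0$ uniformly over the grid points in any compact subset of $U$.
\end{lemma}

\begin{prova}
\emph{Convergence of $\psi_n$.} For each $j_2$, the vectors $\phi(x_1)\sin(\pi j_2x_2)$ form an invariant subspace of $\tau'_{\mi n}$. The eigenvector $\psi_n$ is simple and positive, so it lies in the subspace with $j_2=1$. We normalize it so that
\[
\psi_n(x)=\sin(\pi x_2)\sum_{j=1}^nc^{(n)}_j\sin(\pi jx_1),\qquad\sum_j\big(c_j^{(n)}\big)^2=1,\qquad\beta_n=\sum_j\Lambda^{(n)}_{j,1}\big(c_j^{(n)}\big)^2 .
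\]
The function
\[
\Big(\sin(\pi x_1)-\frac{\sin(\pi\xi_n)}{\sin(\pi l\xi_n)}\sin(\pi lx_1)\Big)\sin(\pi x_2)
\]
vanishes on $S_n$. Its Rayleigh quotient and \eqref{choice} give $\limsup\beta_n<\Lambda_*$.

Thus $\sum_jj^\alpha(c_j^{(n)})^2$ is bounded. Since $\alpha>1$, the Cauchy--Schwarz inequality shows that the sequences $c^{(n)}$ are precompact in $\ell^1$. Choose $\mathcal N$ along which $c^{(n)}\to c$ in $\ell^1$ and $\beta_n\to\beta$. The trigonometric polynomials $\psi_n$ then converge uniformly on $\mathbb R^2$ to a continuous function $\psi\not\equiv0$. It is nonnegative on $\Omega$ and vanishes for $x_1=\xi$. Hence $c_j\ne0$ for some $j\ge2$, and Fatou's lemma gives $\beta\ge\sum_j\Lambda_{j,1}c_j^2>\Lambda_{1,1}$.

\emph{Positivity of $\psi$ on $U$.} Suppose that $\psi(x_0)=0$ with $x_0\in U$. Take $\eta\in C_c^\infty(U)$ with $\eta\ge0$ and $\eta(x_0)=1$. Pairing $\mi k$ with $-\mi k$ in \eqref{tau}, we find
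\[
|(\tau_{\mi n}\eta)(x)|\le C\sum_{\mi k\ne\mi0}a_{\mi k}\min(1,h^2|\mi k|^2)\le C_1h^\alpha .
\]
Fix a closed disk $\mathcal B\subset U$ on which $\psi\ge2c_0>0$. For small $\epsilon>0$ and large $n$, the vector $v=\psi_n-\epsilon\eta$ is at least $c_0$ on $\mathcal B$. It has a negative minimum over $\Omega_h$ at some point $x$. This point lies in the support of $\eta$, and hence not in $S_n$. By item 2 of Lemma \ref{lem:tau},
\[
(\tau_{\mi n}v)(x)=v(x)\sum_y(\tau_{\mi n})_{xy}+\sum_{y\ne x}(\tau_{\mi n})_{xy}\big(v(y)-v(x)\big)\le-c_0\sum_{y\in\mathcal B}|(\tau_{\mi n})_{xy}|\le-c_1h^\alpha,
\]
with $c_1>0$ independent of $\epsilon$. On the other hand, $(\tau_{\mi n}v)(x)\ge h^\alpha\beta_n\psi_n(x)-C_1\epsilon h^\alpha\ge-C_1\epsilon h^\alpha$. This is a contradiction for $\epsilon<c_1/C_1$.

\emph{Convergence of $m_n$.} We have $m_n=-\beta_n-h^{-\alpha}(H_{\mi n}\psi_n)/\psi_n$. By \eqref{tau} and \eqref{decay}, $h^{-\alpha}(H_{\mi n}\psi_n)(x)$ is, up to $o(1)$, a Riemann sum for
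\[
g(x)=c_\alpha\int_{y\notin\Omega,\ |x-y|_\infty<1}\frac{\psi(y)}{|x-y|^{2+\alpha}}\,{\rm d}y .
\]
For $x$ in a compact subset of $\Omega$ the integrand has no singularity. So $g$ is continuous and the convergence is uniform there. We take $\mu_0=-\beta-g/\psi$.
\end{prova}

\begin{theorem}\label{th:any}
For every $\alpha\in(1,2)$ and $\epsilon>0$ there are an admissible $\mu$ with $|\im\mu|\le\epsilon$ and an infinite set $\mathcal N$ of sizes with the following properties. Let $\bar\mu_n$ be the mean of $\mu$ over $\Omega_h$, and let $P_{\mi n}=\tau_{\mi n}+h^\alpha\bar\mu_nI$. Then
\begin{itemize}
\item[\bf q1.] along $\mathcal N$, the means $\bar\mu_n$ are real and converge to a negative number, $\|P_{\mi n}^{-1}\tau_{\mi n}\|$ is bounded, and the singular values of $P_{\mi n}^{-1}\hat A_{\mi n}$ cluster at $1$;
\item[\bf q2.] every Borel probability measure on $\mathbb C$ is the weak limit, along a subsequence of $\mathcal N$, of the normalized eigenvalue counting measures of $P_{\mi n}^{-1}\hat A_{\mi n}$.
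\end{itemize}
\end{theorem}

\begin{prova}
Take $\mathcal N$ from Lemma \ref{lem:limit}. Choose a countable weakly dense family of finitely supported probability measures, and assign disjoint infinite subsets of $\mathcal N$ to its members. For $n\in\mathcal N$ choose a polynomial $q_n$ of degree $n^2-n-1$, in such a way that along each subset the normalized zero counting measures converge to the assigned measure.

Apply Lemma \ref{lem:inverse} to \eqref{pair}. We obtain $w_n$ with $\max|w_n|\le\epsilon/n$ and $t_n\ne0$ such that
\[
\det\big(T'_{\mi n}+h^\alpha\diag(m_n+w_n)-z(\tau'_{\mi n}-h^\alpha\beta_nI)\big)=t_nq_n(z).
\]
Set $\mu=m_n+w_n$ on $\Omega_h\setminus S_n$. On half of the points of $S_n$ set $\mu=e_n+R_n$, and on the other half $\mu=e_n-R_n$. Here $R_n>0$ will be chosen below, and
\[
e_n=-n\beta_n-\frac1n\sum_{x\in\Omega_h\setminus S_n}\big(m_n(x)+w_n(x)\big).
\]
Then $|\im e_n|\le\epsilon$, and $\bar\mu_n=-\beta_n$ whatever the value of $R_n$. The grids are disjoint, so these prescriptions are consistent. At all other points put $\mu=\mu_0$ in $U$ and $\mu=0$ on the line $x_1=\xi$.

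Let $x\in U$ lie on none of these grids. Grid points tending to $x$ belong to grids with $n\to\infty$, and eventually they are not in $S_n$. By Lemma \ref{lem:limit}, $\mu$ is continuous at $x$. Hence $\mu$ is admissible.

The eigenvalues of the symmetric matrix $P_{\mi n}^{-1}\tau_{\mi n}$ are $\Lambda^{(n)}_{\mi j}/(\Lambda^{(n)}_{\mi j}-\beta_n)$. They are bounded by $2$ when $|\mi j|^\alpha\ge2\sup_n\beta_n$. For each of the finitely many other indices they converge to a finite limit, since $\Lambda_{1,1}<\beta<\Lambda_*$. After removing finitely many elements from $\mathcal N$, this and \eqref{split} prove {\bf q1}.

Finally, fix $n$ and let $R_n\to\infty$. Then, coefficientwise,
\[
\frac{\det(\hat A_{\mi n}-zP_{\mi n})}{\prod_{x\in S_n}h^\alpha\mu(x)}\longrightarrow t_nq_n(z).
\]
By Hurwitz's theorem we can choose $R_n$ so that $n^2-n-1$ eigenvalues of $P_{\mi n}^{-1}\hat A_{\mi n}$ are matched with the zeros of $q_n$ within distance $1/n$. The other $n+1$ eigenvalues do not affect weak limits. The set of subsequential limits is closed and contains a dense family, which proves {\bf q2}.
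\end{prova}

\begin{remark}
This wave number differs from the real function $\mu_0$ only on a null set, and it is discontinuous on a dense one. The theorem shows that admissibility, which suffices for the singular values, says nothing about the eigenvalues. It does not describe a typical medium. Indeed, by {\bf p1}, in any example with bounded shifts where the clustering fails, $\|\hat A_{\mi n}^{-1}\|$ is not bounded by any power of $n$.
\end{remark}

\section{Conclusions}\label{sec:final}

We have determined how many eigenvalues of a bounded Hermitian matrix can be driven away by a normal perturbation of rank $k$ and arbitrary norm. The answer is asymptotic to $k\log k/(2\log\rho)$ without preconditioning, and it is of order $k^2$ with a well-conditioned positive definite preconditioner. For the nonlocal Helmholtz equation with unbounded complex wave number, we proved the expected distribution under a sector condition or a logarithmic tail condition. We also proved the clustering at $1$ under any of the conditions of Theorem \ref{th:P}, and we showed that it fails for general admissible $\mu$. The following questions remain open.
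\begin{itemize}
\item Do $\{\hat A_{\mi n}\}_n\sim_\lambda t_\alpha$ and $\{\tau_{\mi n}^{-1}\hat A_{\mi n}\}_n\sim_\lambda1$ hold for every admissible $\mu$? The example of Theorem \ref{th:any} needs an indefinite preconditioner. By Theorem \ref{th:distr}, a proof of the first relation must use more than the Hermitian character and boundedness of $T_{\mi n}$ and the fact that the perturbation is normal and zero-distributed.
\item Can the wave number in Theorem \ref{th:any} be chosen continuous outside a closed null set?
\item For $\gamma>1$, does $N_o(k,\rho,\gamma)/k^2$ converge, and to what limit?
\end{itemize}

\end{document}
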